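# The Optimal Sparsity of Nonlinear Surrogates for Matérn and Tensor Markov Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse surrogate for a Gaussian process (GP) computes each value of a sample path from a few independent random weights. We determine how few are needed when the surrogate may be nonlinear, arbitrarily deep and adaptive. Let the kernel be a product of $D$ isotropic Matérn kernels of any fixed dimensions and smoothness. If each weight has $w\ge\log_2(1/\varepsilon)$ bits, the optimal number of weights read per evaluation at accuracy $\varepsilon$ is of order

$$
\Big(1+\frac{\log(1/\varepsilon)}{\log w}\Big)^{D}.
$$

For tensor Markov GPs on $[0,1]^d$ the same law holds with $D=d$. For isotropic Matérn GPs the exponent is one in every dimension. The upper bound extends to deep GPs of fixed depth and width, and it is sharp when the layers are isotropic with smoothness below one. The count excludes deterministic computation and storage, and the constants depend on the kernels and dimensions. The proof also gives an $\Omega((\log(n/r)/\log w)^d)$ cell-probe lower bound for range counting in a $d$-dimensional array of $n$ bits, stored with $r$ redundant bits in words of $w\ge\log_2 n$ bits.

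## 1 Introduction

A statistical surrogate replaces an expensive stochastic simulator by a random function that is cheap to evaluate. Surrogates driven by independent weights are especially convenient. A weight need not be drawn until an evaluation uses it, so the work of exploring a sample path depends on the number of weights that are *active* at each input.

Ding, Tuo and Shahrampour (2021) built their hierarchical expansion on this principle. It approximates a tensor Markov GP (TMGP) by a linear combination of features with independent Gaussian weights, and only polylogarithmically many features are nonzero at any point. Composing such expansions gives their deep model, the DTMGP. The exponent of the logarithm grows with the input dimension of each layer, and the construction relies on the Markov property. They ask whether it can be extended to Matérn kernels.

In this work we ask how sparse *any* surrogate can be. We allow arbitrary nonlinear operations, and the choice of the next weight may depend on those already read, as it does in a deep model. Write $L=\log_2(1/\varepsilon)$. For fixed dimension and weights of about $L$ bits, the answers are as follows.

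1. Every isotropic Matérn GP has a surrogate with $O(L/\log L)$ active weights, and this is optimal. The exponent depends on neither the dimension nor the smoothness. The upper bound also holds for deep GPs (DGPs) of fixed depth and width with isotropic Matérn layers.
2. Every TMGP with a purely tensor kernel on $[0,1]^d$ needs $\Theta((L/\log L)^d)$ active weights. Nonlinearity improves on the hierarchical expansion by a factor of order $(\log L)^d$, and no architecture gains more.

Among these kernels, the exponent is therefore the number of tensor factors, and the Markov property does not lower it. The optimal surrogate uses each weight to select a function from a fixed list, rather than to multiply a fixed function.

Section 2 reviews related work. Section 3 defines the models, Section 4 states the results, and Section 5 discusses their limits. The proofs are in the Appendix.

## 2 Literature Review

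Earlier sparse representations of GPs are mostly linear. Ding et al. (2021) bound the number of nonzero hierarchical features by $O(L^{2d-1})$. Counting one feature per multilevel index shows that its order is $L^d$. Meng et al. (2023) use Haar wavelets to obtain this order for Gaussian range sums. For Green's functions of elliptic operators of integer order, Schäfer et al. (2021) construct approximate Cholesky factors on $N$ points with $O(N\log N\log^d(N/\varepsilon))$ nonzeros. This is $O(L^{d+1})$ per point when $N$ is polynomial in $1/\varepsilon$. Bachmayr et al. (2018) give localized multilevel expansions of Matérn fields. Harbrecht et al. (2021) and Broukal et al. (2026) apply wavelet compression to GPs and DGPs, respectively.

The closest work on unrestricted algorithms concerns prefix sums of $n$ bits in one dimension. Pătraşcu and Viola (2010) show that answering queries with $t$ probes requires $n/(\log n)^{O(t)}$ redundant bits. Yu (2019) essentially matches this bound. Viola (2023) proves the corresponding lower bound for sampling prefix sums from independent words. Our lower bound takes from these papers the idea of revealing frequently read words and then playing independence against correlation. Charging one probe to each scale goes back to Fredman and Saks (1989). The additional difficulty here is that the scales form a $D$-dimensional array and are only partially ordered. One word might serve many incomparable scales, and we must rule this out. We know of no earlier lower bound with exponent $d>1$ for these sampling and succinct counting problems.

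Our upper bound combines two known tools. One is finite-range decomposition of a covariance (Brydges et al., 2004), in the spectral form of Bauerschmidt (2013). The other is soft covering (Wyner, 1975; Han and Verdú, 1993), by which a random codebook reproduces the output law of a noisy channel. We let the finer scales of the field act as the channel noise for the coarser ones. The versions of both tools that we need are proved below.

## 3 General Surrogate Models

Logarithms are to base 2. Positive constants $c,C,\varepsilon_0$ may depend on the kernels and dimensions, and on the depth and widths of a target DGP. They never depend on $\varepsilon$, $w$ or the surrogate.

### 3.1 Product Matérn GPs and Deep GPs

**Definition 1.** Write $x=(x_1,\dots,x_D)$ with $x_j\in\mathbb R^{d_j}$ and $d=\sum_jd_j$. A *product Matérn GP with $D$ factors* is a centered GP with covariance $\prod_jk_j(x_j-x_j')$, where

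$$
\hat k_j(\omega)=a_j(\kappa_j^2+|\omega|^2)^{-\alpha_j},\qquad \alpha_j=\nu_j+d_j/2,\qquad a_j,\kappa_j,\nu_j>0 .
$$

The case $D=1$ is the isotropic Matérn GP of smoothness $\nu_1$. Taking all $d_j=1$ and $\nu_j=1/2$ gives the tensor Laplace kernel.

By a *TMGP* on $[0,1]^d$ we mean the purely tensor case of Ding et al. (2021). Its covariance is a product of $d$ kernels $p(x\wedge x')q(x\vee x')$, where $p,q$ are positive and continuous and $p/q$ is strictly increasing. With $\sigma=\sqrt{pq}$ and $s=\frac12\ln(p/q)$,

$$
p(x\wedge x')q(x\vee x')=\sigma(x)\sigma(x')e^{-|s(x)-s(x')|}. \tag{1}
$$

Thus a TMGP is a tensor Laplace GP, up to a change of each coordinate and a multiplier bounded away from zero and infinity.

A *Matérn DGP* is a composition $f=G^{(H)}\circ\cdots\circ G^{(1)}$ of independent layers. Layer $h$ consists of $W^{(h)}$ independent copies of a product Matérn GP on $\mathbb R^{W^{(h-1)}}$ with $D_h$ factors. Here $W^{(0)}=d$ and $W^{(H)}=1$.

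### 3.2 Surrogates and Active Weights

**Definition 2.** A *surrogate of precision $w\in\mathbb N$* consists of finitely many independent random weights $Z_1,\dots,Z_M$, each taking at most $2^w$ values, and a deterministic procedure, measurable in the input $x$. The procedure reads weights one at a time and returns a number $T(x)$. It may choose each index using $x$ and the values already read.

The surrogate has *at most $t$ active weights* if no evaluation reads more than $t$ weights. It is *$\varepsilon$-accurate* for a process $G$ on a set $\Omega$ if $Z$ and $G$ can be defined on one probability space so that

$$
\sup_{x\in\Omega}\mathbb E|T(x)-G(x)|^2\le\varepsilon^2. \tag{2}
$$

Criterion (2) is the one used by Ding et al. (2021). One coupling must serve all inputs, so it constrains the law of the whole process. There is no restriction on $M$ or on the computation between reads. Some restriction on precision is necessary, since one real number can encode a whole sample path. Corollary 1 treats real Gaussian weights.

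## 4 Methodology

### 4.1 Codebook Expansion

We cut the GP into independent pieces. Each piece belongs to a box $Q$ and to a band of scales in each of the $D$ factors, and the bands are indexed by $\ell\in\mathbb Z^D$. We then replace each piece by a uniform choice from a fixed list of functions, called its codebook. The result is

$$
T_0(x)=\sum_{\ell,Q}\psi_{\ell,Q}(x;Z_{\ell,Q}), \tag{3}
$$

where $Z_{\ell,Q}$ has $O(w)$ bits and $\psi_{\ell,Q}$ vanishes away from $Q$.

The codebook need not approximate its piece to accuracy $\varepsilon$. It only has to give nearly the right law after the finer scales have been added. This weaker requirement lets $O(1)$ weights handle a band whose largest and smallest scales differ by a power of $w$.

**Theorem 1.** *Let $G$ be a product Matérn GP with $D$ factors, and let $\varepsilon\le\varepsilon_0$ and $w\ge L$. There is a surrogate with weights uniform on $\{0,1\}^w$ that is $\varepsilon$-accurate on $[-1/\varepsilon,1/\varepsilon]^d$, satisfies $|T|\le1/\varepsilon$, and has at most*

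$$
C(1+L/\log w)^D
$$

*active weights. The indices it reads depend only on $x$. For a TMGP, the same accuracy and count are attained on $[0,1]^d$ with $D=d$.*

For $w=\lceil L\rceil$, the number and sizes of the codebooks are $\varepsilon^{-O(1)}$. After rounding inputs to a grid of mesh $\varepsilon^{O(1)}$, they form a table of $\varepsilon^{-O(1)}$ numbers, shared by all sample paths. An evaluation then takes $O((L/\log L)^D)$ look-ups and additions.

### 4.2 Optimality

**Theorem 2.** *Let $G$ be a product Matérn GP with $D$ factors, or a TMGP with $D=d$. Let $\varepsilon\le\varepsilon_0$ and $w\ge L$. Every surrogate of precision $w$ that is $\varepsilon$-accurate on $[0,1]^d$ needs at least*

$$
c(1+L/\log w)^D
$$

*active weights. For some constant $\delta_0>0$, the conclusion holds even if (2) is replaced by*

$$
\sup_x\mathbb P(|T(x)-G(x)|>\varepsilon)\le\delta_0. \tag{4}
$$

Because the precision enters only through $\log w$, a very weak continuity assumption can replace it.

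**Corollary 1.** *The lower bound of Theorem 2 holds for $\varepsilon$-accurate surrogates with $M\le2^w$ independent real $N(0,1)$ weights, provided that for every $x$ and all $z,z'\in[-w,w]^M$,*

$$
|T(x;z)-T(x;z')|\le2^w\|z-z'\|_\infty .
$$

**Example 1.** Consider a DTMGP with arbitrary fitted means, variances and biases. A forward pass reads only the weights attached to nonzero features. Fix $a\ge1$. Suppose that the depth is at most $L^a$, and that the number of weights, the parameters, and the suprema and Lipschitz constants of the features are at most $2^{L^a}$ in magnitude. Multiplying the Lipschitz bounds of the layers verifies Corollary 1 with $w=O(L^{2a})$. Any such network that is $\varepsilon$-accurate for a $d$-dimensional TMGP therefore needs $\Omega((L/\log L)^d)$ active weights.

### 4.3 Deep Matérn GPs

**Theorem 3.** *Let $f$ be a Matérn DGP of fixed depth and widths, and let $\varepsilon\le\varepsilon_0$ and $w\ge L$.*

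*(a) There is a surrogate of precision $w$ that is $\varepsilon$-accurate on $[0,1]^d$ and has at most $C(1+L/\log w)^{\max_hD_h}$ active weights.*

*(b) If every layer is isotropic with smoothness in $(0,1)$, every such surrogate needs at least $c(1+L/\log w)$ active weights.*

For isotropic layers, the hidden widths thus affect only the constant in the upper bound.

### 4.4 Range Counting

The lower bound tolerates some dependence among the weights. It therefore applies to stored data as well as to fresh randomness.

**Theorem 4.** *Fix $d$. Let $n=m^d\ge4$, $w\ge\log n$ and $1\le r\le n$. Suppose that every array $A\in\{0,1\}^{\{1,\dots,m\}^d}$ is encoded in a memory of $w$-bit words with at most $n+r$ bits in total. Suppose that a deterministic adaptive algorithm computes each sum $\sum_{y\le x}A_y$, where $y\le x$ is meant coordinatewise, by reading at most $t$ words. Then*

$$
t\ge c_d\Big(\frac{\log(n/r)}{\log w}\Big)^d .
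$$

For $d=1$ this is the bound of Pătraşcu and Viola (2010). With logarithmic word size and $r=n^{1-\Omega(1)}$, it gives $t=\Omega((\log n/\log\log n)^d)$.

## 5 Conclusions and Discussion

For product Matérn GPs and TMGPs, and precision $w\ge L$, we have found the optimal number of active weights up to a constant factor. The codebook expansion also provides sparse surrogates for Matérn DGPs, at the price of being nonlinear in the weights.

The results are asymptotic. The constant in Theorem 1 contains a factor $3^d$, and the tables may be too large for practical use. It would be useful to find small explicit codebooks and a way to train them. We have not shown that Theorem 3(a) is sharp for smooth or tensor layers, or that Theorem 4 is sharp for $d>1$.

# Appendix

## A Tools for the Upper Bound

We use the convention $\hat g(\omega)=\int g(x)e^{-i\omega\cdot x}dx$.

**Lemma 1 (finite-range decomposition).** *Let $k$ be an isotropic Matérn kernel on $\mathbb R^d$ with parameters $\kappa,\nu$ and $\alpha=\nu+d/2$. There are real smooth functions $g_s$, $s>0$, supported in $\{|x|\le s\}$, such that $F_I=\int_I|\hat g_s|^2ds$ satisfies $F_{(0,\infty)}=\hat k$. For all $\tau>0$ and $b\ge2$,*

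$$
\int F_{(0,\tau)}\,d\omega\le C\tau^{2\nu},\qquad \int F_{[\tau,\infty)}\,d\omega\le C/\tau, \tag{5}
$$

$$
(b\tau)^d\int\frac{F_{[\tau,b\tau)}}{F_{(0,\tau)}}\,d\omega\le Cb^{2\alpha}. \tag{6}
$$

*Proof.* Let $\Phi$ be a smooth radial probability density supported in the unit ball of $\mathbb R^{d+1}$. Write $\hat\Phi(\zeta)=\varphi(|\zeta|)$. Then $\varphi$ is real and rapidly decreasing, and $\varphi(0)=1$. Put

$$
g_s(x)=c_0s^{\alpha-1/2}\int_{\mathbb R}s^{-d-1}\Phi(x/s,y/s)\cos(\kappa y)\,dy .
$$

This function has the required support. With $\rho=(\kappa^2+|\omega|^2)^{1/2}$, its transform is $c_0s^{\alpha-1/2}\varphi(s\rho)$. Hence

$$
F_{(0,\tau)}=c_0^2\rho^{-2\alpha}\int_0^{\tau\rho}u^{2\alpha-1}\varphi(u)^2du\ \ge\ c\min(\tau,1/\rho)^{2\alpha},
$$

and a suitable $c_0$ gives $F_{(0,\infty)}=\hat k$.

Rapid decrease and $\rho\ge|\omega|$ give

$$
\int\varphi(s\rho)^2d\omega\le Cs^{-d},\qquad \int\rho^{2\alpha}\varphi(s\rho)^2d\omega\le Cs^{-2\alpha-d}.
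$$

The first bound in (5) follows by integration in $s$. The second follows from $\varphi(s\rho)^2\le C(s\rho)^{-2\alpha-1}$. Finally, $1/F_{(0,\tau)}\le C(\tau^{-2\alpha}+\rho^{2\alpha})$, so the left side of (6) is at most

$$
C(b\tau)^d\tau^{-2\alpha}\int_\tau^{b\tau}s^{2\alpha-d-1}ds\le Cb^{2\alpha}.\qquad\square
$$

**Lemma 2 (soft covering).** *Let $X$ be a continuous centered GP with reproducing kernel Hilbert space $\mathbb H$. Let $\xi$ be an independent centered Gaussian element of $\mathbb H$ with $\mathbb E\|\xi\|_{\mathbb H}^2\le A$. For each $N$ there are functions $\psi_1,\dots,\psi_N$ such that, for an independent uniform index $Z$,*

$$
d_{\rm TV}(\psi_Z+X,\ \xi+X)\le\sqrt{e^A/N}.
$$

*They can be chosen in any set that contains $\xi$ almost surely.*

*Proof.* Diagonalize the covariance of $\xi$, with orthonormal eigenvectors $e_i\in\mathbb H$ and eigenvalues $\lambda_i$, so that $\sum_i\lambda_i\le A$. Let $P$ be the law of $X$. Let $Y_i$ be the linear functionals associated with the $e_i$, which are independent standard normals under $P$.

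By the Cameron–Martin formula, if $\psi=\sum_ia_ie_i$, then $\psi+X$ has $P$-density $p_\psi=\prod_i\exp(a_iY_i-a_i^2/2)$. The density of $\xi+X$ is

$$
p=\mathbb E_\xi p_\xi=\prod_i(1+\lambda_i)^{-1/2}\exp\Big(\frac{\lambda_iY_i^2}{2(1+\lambda_i)}\Big)>0 .
$$

The product formula follows by conditioning on finitely many $Y_i$ and using martingale convergence.

For a single coordinate, a Gaussian integral gives $\mathbb E_\xi\int p_\xi^2/p\,dP=1+\lambda_i$. By independence and Fatou's lemma,

$$
\mathbb E_\xi\int p_\xi^2/p\,dP\le\prod_i(1+\lambda_i)\le e^A .
$$

Draw $\psi_1,\dots,\psi_N$ independently from the law of $\xi$, and let $\bar p=N^{-1}\sum_ip_{\psi_i}$. Then $\mathbb E\int(\bar p-p)^2/p\,dP\le e^A/N$. Some realization satisfies this bound. For it, the Cauchy–Schwarz inequality gives $\int|\bar p-p|\,dP\le\sqrt{e^A/N}$. $\square$

## B Proof of Theorem 1

**The pieces.** Apply Lemma 1 to each factor. If $\mathcal W$ is white noise on $\mathbb R^d\times(0,\infty)^D$, then

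$$
G(x)=\int\prod_{j=1}^Dg^{(j)}_{s_j}(x_j-y_j)\,\mathcal W(dy,ds) \tag{7}
$$

has the required covariance. Integrals over disjoint regions are independent. Their increment variances are bounded by those of $G$, so they have continuous versions.

Put $\bar\alpha=\sum_j\alpha_j$ and

$$
b=\max\{2,w^{1/(2\bar\alpha)}\},\qquad K=\lceil C_1L/\log b\rceil .
$$

By (5), for large $C_1$ the part of (7) in which some $s_j$ lies outside $[b^{-K},b^K)$ has variance at most $\varepsilon^2/8$.

For $\ell\in\{-K+1,\dots,K\}^D$, tile $\mathbb R^{d_j}$ by a grid of cubes of side $b^{1-\ell_j}$. For a product $Q$ of such cubes, let $\xi_{\ell,Q}$ be the part of (7) with

$$
y\in Q,\qquad b^{-\ell_j}\le s_j<b^{1-\ell_j}\quad\text{for all }j .
$$

It vanishes outside $Q$ and the neighboring boxes. So for each $\ell$, at most $3^d$ pieces are involved at a given point.

Retain the pieces that are involved somewhere in $\Omega=[-1/\varepsilon,1/\varepsilon]^d$. Their number $P$ is at most $(2K)^D(Cb^K/\varepsilon)^d$, so $\log P\le Cw$. Let $G_{\rm rest}$ be the remainder of (7). Its variance on $\Omega$ is at most $\varepsilon^2/8$.

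**Replacing the pieces.** Let $X_\ell$ be the part of (7) with $s_j<b^{-\ell_j}$ for all $j$. It is stationary, with spectral density $F_\ell=\prod_jF^{(j)}_{(0,b^{-\ell_j})}$. Its Hilbert norm is given by

$$
\|g\|_\ell^2=(2\pi)^{-d}\int|\hat g|^2/F_\ell\,d\omega .
$$

The white noise isometry gives

$$
\mathbb E|\hat\xi_{\ell,Q}(\omega)|^2=|Q|\prod_jF^{(j)}_{[b^{-\ell_j},\,b^{1-\ell_j})}(\omega_j).
$$

Multiplying the $D$ bounds (6) yields

$$
\mathbb E\|\xi_{\ell,Q}\|_\ell^2\le Cb^{2\bar\alpha}\le C_2w .
$$

Take $N=2^{C_3w}$, with the integer $C_3$ so large that $P\sqrt{e^{C_2w}/N}\le\varepsilon^4/32$. Lemma 2, applied with noise $X_\ell$, gives a codebook of $N$ functions for each retained piece. These functions also vanish outside $Q$ and its neighbors.

Replace the pieces by independent uniform codewords, one at a time, in order of nondecreasing $\ell_1$. When $\xi_{\ell,Q}$ is replaced, the region $s_1<b^{-\ell_1}$ is still untouched. The current field is therefore $\xi_{\ell,Q}+X_\ell$ plus an independent summand. Adding an independent summand cannot increase total variation distance. Summing the errors, with $T_0$ as in (3), gives

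$$
d_{\rm TV}(T_0+G_{\rm rest},\,G)\le\varepsilon^4/32 .
$$

**Accuracy and sparsity.** Couple a copy of $G$ with $(Z,G_{\rm rest})$ so that it equals $T_0+G_{\rm rest}$ except with probability $\varepsilon^4/32$. Let $\chi$ be the projection onto $[-1/\varepsilon,1/\varepsilon]$, and put $T=\chi(T_0)$. For $x\in\Omega$,

$$
\mathbb E|T(x)-\chi(G(x))|^2\le\frac{\varepsilon^2}8+\frac4{\varepsilon^2}\cdot\frac{\varepsilon^4}{32}=\frac{\varepsilon^2}4 .
$$

Also $\mathbb E|\chi(G(x))-G(x)|^2\le\varepsilon^2/4$ for small $\varepsilon$. This proves (2).

Each codeword is selected by $C_3$ weights. An evaluation therefore reads at most $C_33^d(2K)^D\le C(1+L/\log w)^D$ weights.

For a TMGP, use (1). Apply the result with accuracy $c\varepsilon$ and precision $2w$, and split each weight in two. $\square$

## C A Counting Lemma

All three lower bounds follow from one lemma.

Let $(\Omega,\mu)$ be a product of $D$ probability spaces. Each factor has finite partitions of levels $0,\dots,K$. The cells of one level have equal measure, and each cell of level below $K$ is a union of at least $\Lambda$ cells of the next level.

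An *$\ell$-box* is a product of cells of levels $\ell_1,\dots,\ell_D$, and $N_\ell$ is the number of $\ell$-boxes. For $\ell\in\{1,\dots,K\}^D$, the *$j$th parent* $R^{(j)}$ of an $\ell$-box $R$ is the $(\ell-e_j)$-box containing it.

Let $Z$ be a finite vector of weights, not necessarily independent, each taking at most $2^w$ values. Each input $x\in\Omega$ adaptively reads a set $\mathcal A(x)$ of at most $t$ weights, where $t\ge1$. Fix $\gamma\in(0,1]$ and $J\ge1$, and put $\theta=\gamma/36$. We make three assumptions.

**(A0)** The relative entropy, in nats, of the law of $Z$ with respect to some product law $\pi$ is at most $N_{\mathbf 0}$.

**(A1)** For each $\ell\in\{1,\dots,K\}^D$ there are random variables $V_R\in[-1,1]$, indexed by the $\ell$-boxes, and a $\sigma$-field $\mathcal F$, on the same space as $Z$. The variables $U_R=V_R-\mathbb E[V_R\mid\mathcal F]$ satisfy

$$
\mathbb EU_R^2\ge\gamma,\qquad \mathbb E\exp\Big(\sum_Ra_RU_R\Big)\le\exp\Big(\frac J2\sum_Ra_R^2\Big)\quad\text{for all real }a_R .
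$$

**(A2)** Each such box $R$ has a *test*. The test draws a list of at most $J$ points of $R$, independently of everything else, and each point has law at most $J\mu(\cdot\mid R)$. From the list and the weights read at its points, it computes $Y_R\in[-1,1]$ with $\mathbb E|Y_R-V_R|\le\theta$.

**Lemma 3.** *There is $C_0=C_0(\gamma,J,D)$ such that (A0)–(A2) and $\Lambda\ge C_0wt^4K^{2D}$ imply*

$$
t\ge\frac{\gamma}{32J^2}K^D .
$$

*Proof.* Set

$$
\tau=\frac{\gamma}{32J^3t},\qquad \tau'=\frac{\tau^2}{K^{2D}},\qquad m=\Big\lceil\frac{32JDt}{\gamma\tau'}\Big\rceil\le Ct^3K^{2D}.
$$

Let $E_i=\{x:i\in\mathcal A(x)\}$. This set depends on $Z$. Say that weight $i$ is *assigned* to $R$ if

$$
\mu(E_i\mid R)\ge\tau\qquad\text{and}\qquad\mu(E_i\mid R^{(j)})<\tau'\quad\text{for all }j .
$$

Steps 1–3 show that, for each $\ell$, a random input reads a weight assigned to its $\ell$-box with constant probability. Step 4 shows that different $\ell$ mostly require different weights.

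**Step 1: revealing a small record.** Fix $\ell\in\{1,\dots,K\}^D$. For each $j$, draw $m$ independent points from the conditional measure on every $(\ell-e_j)$-box. Let $S_0$ record these points and the weights read at them.

Then perform $n_0=\lceil N_{\mathbf 0}/\theta^2\rceil$ rounds. Each round draws a uniform $\ell$-box and runs its test twice, with independent lists. Let $S_v$ be the full record after $v$ rounds.

Compare this experiment with the one in which $Z\sim\pi$. By (A0), data processing and the chain rule, some round $v$ has expected conditional relative entropy at most $\theta^2$. Fix this round and write $S=S_{v-1}$. Let $R$ be its box and $Y,Y'$ its two outputs.

Let $\mathbb P^*$ be the law under which $S$ has its true distribution, and round $v$ is run after drawing all weights absent from $S$ independently from $\pi$. A record constrains only the weights it has read, so this is the conditional law of the round in the product experiment. By Pinsker's inequality, the laws of $S_v$ under $\mathbb P$ and $\mathbb P^*$ are within total variation distance $\theta$.

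Define $\hat V_R=\mathbb E^*[Y\mid S,R]\in[-1,1]$. Since $N_{\mathbf 0}\le N_{\ell-e_j}\le N_\ell/\Lambda$, the record $S$ involves at most

$$
q=(Dm+4J/\theta^2)N_\ell/\Lambda
$$

inputs. Given these inputs, which are independent of the $U_R$, it takes at most $2^{wtq}$ values. So does the vector $(\hat V_R)_R$. The sub-Gaussian maximal inequality and (A1) give, for the uniform box $R$,

$$
\mathbb E[\hat V_RU_R]\le\frac{\sqrt{2JN_\ell\,wtq}}{N_\ell}\le\theta,
$$

provided that $C_0$ is large. Since $U_R$ is orthogonal to $V_R-U_R$, expanding the square yields

$$
\mathbb E(V_R-\hat V_R)^2\ge\mathbb EU_R^2-2\mathbb E[\hat V_RU_R]\ge\gamma-2\theta .
$$

Using (A2) for each of the two tests,

$$
\mathbb E[(Y-\hat V_R)(Y'-\hat V_R)]\ge\gamma-6\theta. \tag{8}
$$

**Step 2: the tests share a new weight.** Let $\mathcal C$ be the event that some weight absent from $S$ is read by both tests.

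Under $\mathbb P^*$, resample the weights that the first test reads and that are absent from $S$. Run the second test, with its original list, on the resulting vector, and call the output $Y''$. Given $S$, $R$ and the record of the first test, all coordinates of this vector outside $S$ are independent with their $\pi$-laws. Thus $Y''$ has conditional mean $\hat V_R$. Moreover, $Y''=Y'$ outside $\mathcal C$. It follows that

$$
\Xi=(Y-\hat V_R)(Y'-\hat V_R)-4\cdot\mathbf 1_{\mathcal C}
$$

satisfies $\mathbb E^*\Xi\le0$. The variable $\Xi$ is a function of $S_v$ with values in $[-8,4]$, so $\mathbb E\Xi\le12\theta$. Together with (8), this gives

$$
\mathbb P(\mathcal C)\ge(\gamma-18\theta)/4=\gamma/8 .
$$

**Step 3: the shared weight is assigned to $R$.** Condition on $Z$, $R$ and the first list. This fixes the at most $Jt$ weights read by the first test.

A weight with $\mu(E_i\mid R)<\tau$ is read by the second test with probability at most $J^2\tau$. Such weights contribute at most $J^3t\tau=\gamma/32$ to $\mathbb P(\mathcal C)$.

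A weight with $\mu(E_i\mid R^{(j)})\ge\tau'$ is absent from $S_0$ with probability at most $(1-\tau')^m\le1/(m\tau')$. Such weights contribute at most $JDt/(m\tau')\le\gamma/32$.

Hence, with probability at least $\gamma/16$, the first test reads a weight assigned to $R$. After averaging over $R$, each of its at most $J$ points has law at most $J\mu$ and is independent of $Z$. Therefore, for an independent $x\sim\mu$,

$$
\mathbb P(x\text{ reads a weight assigned to its }\ell\text{-box})\ge\frac\gamma{16J^2}. \tag{9}
$$

**Step 4: assignments rarely overlap.** Fix $Z$. Let $F_{i,\ell}$ be the union of the $\ell$-boxes to which weight $i$ is assigned. We claim that for $\ell\ne\ell'$,

$$
\mu(F_{i,\ell}\cap F_{i,\ell'})\le\frac{\tau'}{\tau^2}\,\mu(E_i). \tag{10}
$$

By symmetry, assume that $\ell_j>\ell_j'$ for some $j$. Let $B$ be a box whose index is the coordinatewise minimum $\ell\wedge\ell'$. Within $B$, membership in $F_{i,\ell}$ depends only on the factors in which $\ell$ exceeds $\ell'$. Membership in $F_{i,\ell'}$ depends only on those in which $\ell'$ exceeds $\ell$. The two events are therefore independent under $\mu(\cdot\mid B)$.

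The box $B$ is a union of $(\ell-e_j)$-boxes. If one of these meets $F_{i,\ell}$, then $E_i$ has density below $\tau'$ in it, and density at least $\tau$ in each of its assigned children. Hence $\mu(F_{i,\ell}\mid B)\le\tau'/\tau$. The definition of assignment also gives $\mu(F_{i,\ell'}\mid B)\le\mu(E_i\mid B)/\tau$. Multiplying these bounds and averaging over $B$ proves (10).

Let $n_i(x)$ be the number of $\ell$ with $x\in F_{i,\ell}$. We have $n_i\le1+\binom{n_i}2$ and $\sum_i\mu(E_i)\le t$. By (10),

$$
\int\sum_{i\in\mathcal A(x)}n_i(x)\,d\mu\le t+K^{2D}\frac{\tau'}{\tau^2}\sum_i\mu(E_i)\le2t .
$$

Summing (9) over $\ell$ shows that the expectation of the left side is at least $\gamma K^D/(16J^2)$. $\square$

## D Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* By Chebyshev's inequality, (2) implies (4) with $\varepsilon/\sqrt{\delta_0}$ in place of $\varepsilon$. The reduction (1) also changes $\varepsilon$ only by a constant factor. It therefore suffices to treat a product Matérn GP under (4).

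Partition $[0,1)^{d_j}$ into cubes of sides $\Lambda^{-\ell_j}$, for an integer $\Lambda\ge2$ chosen below, and let $\mu$ be Lebesgue measure. Put

$$
K=\Big\lfloor\frac{L}{2(\sum_j\nu_j)\log\Lambda}\Big\rfloor .
$$

Assumption (A0) holds because the weights are independent.

Fix an integer $p\ge\max_j\alpha_j$. Given $\ell\in\{1,\dots,K\}^D$, put $h_j=\Lambda^{-\ell_j}$. Let $\Delta_j$ be the forward difference with step $h_j/(2p)$ in the first coordinate of $x_j$. Define

$$
\eta_G(x)=\Big(\prod_jh_j^{-\nu_j}\Big)\Delta_1^p\cdots\Delta_D^pG(x),
$$

and define $\eta_T$ in the same way. In the coordinates $x_j/h_j$, the stationary field $\eta_G$ has spectral density

$$
\prod_ja_j\frac{|e^{i\zeta_{j,1}/(2p)}-1|^{2p}}{(\kappa_j^2h_j^2+|\zeta_j|^2)^{\alpha_j}}\ \le\ C\prod_j(1+|\zeta_j|)^{-2\alpha_j}. \tag{11}
$$

All estimates below are uniform in $\ell$ and $\Lambda$.

**Verification of (A1).** Let $c_R$ be the lower corner of $R$. Take $V_R=\tanh\eta_G(c_R)$ and the trivial $\sigma$-field. Then $U_R=V_R$ by symmetry.

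The density in (11) is at least its value at $h_1=\dots=h_D=1$. So the variance of $\eta_G$ is bounded below, and $\mathbb EV_R^2\ge\gamma$ for a constant $\gamma>0$.

The rescaled corners lie in $\mathbb Z^d$. Since $2\alpha_j>d_j$, the $2\pi$-periodization of (11) is bounded. The covariance matrix of $(\eta_G(c_R))_R$ therefore has operator norm at most $C$. Thus $\sum_Ra_RV_R$ is a centered $\sqrt C|a|$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives the exponential bound in (A1).

**Verification of (A2).** Draw $x$ uniformly from $c_R+\prod_j[0,\beta h_j)^{d_j}$, where $\beta\le1/2$, and put $Y_R=\tanh\eta_T(x)$. This test uses $(p+1)^D$ points of $R$, each with law at most $\beta^{-d}\mu(\cdot\mid R)$.

By the integrable bound in (11), a small constant $\beta$ gives $\mathbb E|\eta_G(x)-\eta_G(c_R)|\le\theta/3$. The choice of $K$ gives $\prod_jh_j^{-\nu_j}\le\varepsilon^{-1/2}$. Hence (4) implies

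$$
\mathbb E|Y_R-V_R|\le\theta/3+2^{pD}\sqrt\varepsilon+2(p+1)^D\delta_0\le\theta
$$

when $\varepsilon_0$ and $\delta_0$ are small. So (A1) and (A2) hold with a constant $J$.

**Choice of $\Lambda$.** Let $t$ be the number of active weights. A deterministic function cannot satisfy (4), so $t\ge1$. If $t>w^D$, the conclusion follows from $w\ge L$.

Otherwise, since $K\le Cw$, the condition of Lemma 3 holds with $\Lambda=w^{C_4}$ for a large integer constant $C_4$. Using the lemma if $K\ge1$, we get

$$
t\ge\max\{1,cK^D\}\ge c'(1+L/\log w)^D.\qquad\square
$$

*Proof of Corollary 1.* Project each weight onto $[-w,w]$ and round it to a multiple of $4^{-w}$. The new weights are independent and take at most $2^{4w}$ values. Except with probability $2^{w+1}e^{-w^2/2}\le\delta_0/2$, the output changes by at most $2^{-w}\le\varepsilon$. Chebyshev's inequality then gives (4) with $C\varepsilon$ in place of $\varepsilon$. Apply Theorem 2 with precision $4w$. $\square$

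## E Proof of Theorem 3

**(a)** Apply Theorem 1 independently to every unit, with accuracy $\varepsilon'=\varepsilon^{C_5}$ and precision $C_5w$, where $C_5$ is an integer. Compose the resulting surrogates. Their outputs lie in $[-1/\varepsilon',1/\varepsilon']$, so each layer is evaluated where it is accurate.

Choose $a\in(0,1)$ below all the smoothness parameters. The spectral densities give $\mathbb E|G(x)-G(y)|^2\le C|x-y|^{2a}$ for every unit.

Let $e_h$ be the supremum over inputs of the root mean square error after layer $h$. The coupled pair for layer $h$ is independent of the earlier layers. Conditioning on those layers and using Jensen's inequality gives

$$
e_h\le\sqrt{W^{(h)}}\,\varepsilon'+Ce_{h-1}^a,\qquad e_0=0 .
$$

Thus $e_H\le C(\varepsilon')^{a^{H-1}}\le\varepsilon$ for large $C_5$. Split each weight into $C_5$ weights of precision $w$, and add the counts over all units.

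**(b)** Restrict the input to an edge of the cube. The first-layer units are then one-dimensional Matérn GPs of the same smoothness. Let $\nu^{(h)}$ be the smoothness of layer $h$, and put $\nu_*=\prod_h\nu^{(h)}$.

An isotropic Matérn GP with $0<\nu<1$ satisfies

$$
c\min(|x-y|,1)^{2\nu}\le\mathbb E|G(x)-G(y)|^2\le C|x-y|^{2\nu}, \tag{12}
$$

as follows by scaling its spectral integral. Jensen's inequality then gives

$$
\mathbb E|f(x)-f(y)|^2\le C|x-y|^{2\nu_*}. \tag{13}
$$

We use Lemma 3 with $D=1$, intervals of length $\delta=\Lambda^{-\ell}$, and $K=\lfloor L/(2\nu_*\log\Lambda)\rfloor$. For $R=[c_R,c_R+\delta)$, put

$$
V_R=\tanh\big(\delta^{-\nu_*}[f(c_R+\delta/2)-f(c_R)]\big).
$$

Consider the first unit of the first layer on the grid $(\delta/2)\mathbb Z\cap[0,1]$. Its periodized spectral density is at least $c\delta^{2\nu^{(1)}}$. After extending the probability space, we can therefore write its grid values as

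$$
\bar G(y)+\sigma\delta^{\nu^{(1)}}\zeta_y ,
$$

where $\sigma>0$ is a constant and the $\zeta_y$ are independent standard normals, independent of $\bar G$ and of all other units.

Let $\mathcal F$ be generated by $\bar G$, all other units, and the $\zeta_y$ at the midpoints of the intervals. Given $\mathcal F$, the variable $V_R$ depends only on $\zeta_{c_R}$. Hoeffding's lemma gives the exponential bound in (A1).

For the variance bound, resample $\zeta_{c_R}$ to obtain $\tilde f(c_R)$ and $\tilde V_R$. Apply the lower bound in (12) through the remaining layers, whose increments are conditionally Gaussian. For a small constant $c_1$, this gives

$$
|f(c_R)-\tilde f(c_R)|\ge c_1\delta^{\nu_*}
$$

with probability at least $3/4$. By (13), for a large constant $C_6$ we have $|f(c_R+\delta/2)-f(c_R)|\le C_6\delta^{\nu_*}$ with probability at least $3/4$. When both events occur,

$$
|V_R-\tilde V_R|\ge\tanh(C_6+c_1)-\tanh C_6 .
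$$

Hence $\mathbb EU_R^2=\frac12\mathbb E(V_R-\tilde V_R)^2\ge\gamma$ for a constant $\gamma>0$.

For the test, draw $x$ uniformly from $[c_R,c_R+\beta\delta)$ with $\beta\le1/2$, and put

$$
Y_R=\tanh\big(\delta^{-\nu_*}[T(x+\delta/2)-T(x)]\big).
$$

By (2) and (13), $\mathbb E|Y_R-V_R|\le C\beta^{\nu_*}+2\sqrt\varepsilon$. This gives (A2) for small $\beta$ and $\varepsilon_0$. Choose $\Lambda$ as in the proof of Theorem 2. $\square$

## F Proof of Theorem 4

Let $A$ be uniform and let $Z$ be its encoding. The sums determine $A$, so the encoding is injective and $t\ge1$. The relative entropy of $Z$ with respect to uniform memory is therefore at most $r$.

Put $\gamma=\tanh^2(2^{-1/2})/12$. Choose an integer $B\ge2$ with $\sqrt{2d/B}\le\gamma/36$, and let $m_0=\lceil r^{1/d}\rceil$. Take $\Lambda=w^{C_7}$ for a large integer constant $C_7$. Let $K$ be the largest integer with $Bm_0\Lambda^K\le m$. Then

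$$
(n/r)^{1/d}\le2B\Lambda^{K+1}. \tag{14}
$$

If $K<1$, the theorem follows from (14) and $t\ge1$. It is also immediate if $t>w^d$. We may therefore assume that $1\le K\le w$ and $t\le w^d$.

Restrict the queries to $\{1,\dots,Bm_0\Lambda^K\}^d$, with the uniform measure. At level $i$, partition each axis into intervals of length $B\Lambda^{K-i}$. Then $N_{\mathbf 0}=m_0^d\ge r$, which is (A0).

For a box $R$, put

$$
V_R=\tanh\Big(|R|^{-1/2}\sum_{z\in R}(2A_z-1)\Big).
$$

For boxes of one index $\ell$, these variables are independent, bounded and centered. The normalized sum has variance one and fourth moment at most three. The Paley–Zygmund inequality gives $\mathbb EV_R^2\ge\gamma$. With Hoeffding's lemma, this proves (A1) for trivial $\mathcal F$.

For the test, draw $x_j$ uniformly from the first $1/B$ of the $j$th side of $R$, and $y_j$ uniformly from the last $1/B$, all independently. Define $Y_R$ like $V_R$, but sum only over $\prod_j(x_j,y_j]$. Inclusion and exclusion computes this sum from $2^d$ queries, each with law at most $B^d\mu(\cdot\mid R)$. At most a fraction $2d/B$ of the sites is omitted, so

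$$
\mathbb E|Y_R-V_R|\le\sqrt{2d/B}\le\theta .
$$

Thus (A2) holds with $J=B^d$. For large $C_7$, Lemma 3 gives $t\ge cK^d$, and (14) completes the proof. $\square$
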